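# Non-universality of weak multifractality in critical unitary ultrametric ensembles with large branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the multifractality exponents $\Delta_q$, $q>0$, of critical ultrametric random matrices in the unitary class, to leading order in $1/\log p$. Here $p$ is the branching number of the tree, and the infinite-size limit is taken first. The multifractality is weak, but its leading order is not parabolic: it is given in closed form by Bessel functions of the coupling. We then allow deterministic, non-uniform weights on the branches. In this case every concave function with $\Delta_q=\Delta_{1-q}$ and $\Delta_1=0$ is, for $q>0$, the limiting shape of the spectrum along a sequence of weakly multifractal Gaussian ensembles. The proofs apply directly to the random matrices and do not use the $\sigma$-model.

## 1. Introduction

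The moments of critical wave-functions in a system of $L$ sites scale as
$$I_q=\sum_x\overline{|\psi(x)|^{2q}}\propto L^{1-q-\Delta_q},\tag{1}$$
which defines the anomalous dimensions $\Delta_q$ [1]. Normalization and Hölder's inequality make $\Delta_q$ a concave function with $\Delta_0=\Delta_1=0$. In the Wigner–Dyson classes the $\sigma$-model also predicts the symmetry $\Delta_q=\Delta_{1-q}$ [2].

When the $\Delta_q$ are small, perturbation theory gives much more. The same parabola $\Delta_q\propto q(1-q)$ was found in $2+\epsilon$ dimensions [3] and for power-law banded matrices [4]. Rushkin, Ossipov and Fyodorov [5] derived it for a general non-local $\sigma$-model with a small coupling constant $t$. For the power-law ensemble and the binary ultrametric ensemble [6], in the unitary class, they obtained
$$\Delta_q=\tfrac12q(1-q)\,t+y\,q^2(1-q)^2\,t^3+\dots,\tag{2}$$
where the dots include the parabolic part of the third order. The coefficient $y$ turned out to be different in the two models. They concluded that the leading order of weak multifractality is universal, and that the model is visible only in the corrections.

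The expansion (2) is made with the geometry of the model fixed. If $y$ depends on the geometry, however, it need not stay bounded as the geometry varies. This raises a question: which shapes can $\Delta_q$ have when all that is known is that it is small?

In the present work we answer this question for $q>0$ in the unitary class. We replace the binary tree by a $p$-ary one and let $p\to\infty$ after $L\to\infty$. When all branches are equivalent, we find
$$\Delta_q=-\frac{\log M_q(\gamma)+o(1)}{\log p}.\tag{3}$$
Here $\gamma$ is a dimensionless coupling, and $M_q(\gamma)$ is the $q$-th moment of the local density of states of a GUE matrix with level broadening $\gamma$. The shape (3) is not a parabola for any $\gamma$. We then give the branches different deterministic weights and show that every concave symmetric shape can be approached. Thus the smallness of the exponents adds nothing to the general constraints listed after (1).

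The distribution behind $M_q$ was found by Efetov and Prigodin and by Beenakker [7]. Each level of our hierarchy resembles a Rosenzweig–Porter model [8], whose eigenvectors were analysed rigorously in [9, 10]. Kutlin and Khaymovich [11] argued that several models of that type are fractal rather than multifractal. The rigorous results of von Soosten and Warzel [12] on the ultrametric ensemble concern its non-critical regimes. Prescribed spectra for abstract measures were constructed by Barral [13]. We know of no earlier derivation of (3), or of a realization of arbitrary shapes by critical random matrices.

Our tools are the resolvent flow of [9], Johansson's correlation kernel [14] and the eigenvector moment flow of Bourgade and Yau [15]. The main difficulty is that a moment such as (1) is dominated by exponentially rare samples. All estimates must therefore be uniform in $L$ and conditional on the levels already built.

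## 2. Critical ultrametric model on a $p$-ary tree

Fix an energy $E\in\mathbb R$ and constants $0<w_-\le w_+$. Choose weights $w_1,\dots,w_p\in[w_-,w_+]$, with mean $\bar w$. Start from a diagonal matrix $H_0$ of size $L_0$ with independent entries $V_x$. Put $L_k=L_0p^k$ and
$$H_k=\bigoplus_{j=1}^pH_{k-1}^{(j)}+\frac{\sqrt p}{L_k}\,W^{1/2}XW^{1/2}.\tag{4}$$
The $H^{(j)}_{k-1}$ are independent copies of $H_{k-1}$. The matrix $X$ is an independent GUE matrix with $\mathbb E|X_{xy}|^2=1$, and $W$ is diagonal, equal to $w_j$ on the $j$-th block.

If the smallest block containing two distinct sites has size $L_d$, $d\ge1$, their matrix element has variance of order $p/L_d^2$. This is the critical inverse-square law. The *uniform model* has $w_j\equiv w$.

We treat two short-scale structures, each with an associated complex number $m$.

* **(G)** $L_0=p^3$ and the $V_x$ are standard normal, so that all entries are Gaussian. We set $m=\lim_{h\downarrow0}\mathbb E(V-E-ih)^{-1}$.
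* **(C)** $L_0=1$ and the $V_x$ are standard Cauchy. We set $m=\mathbb E\,p^{-1}\operatorname{tr}(H_1-E-i0)^{-1}$.

In case (C), averaging over the diagonal replaces each $V_x$ by $-i$. This gives $|m|\le1$ and, by Jensen's inequality, $\operatorname{Im}m\ge(1+E^2+\bar w^2)^{-1}$. In both cases we write
$$\mu=\operatorname{Im}m,\qquad\zeta_j=m\bar ww_j,\qquad\gamma_j=2\mu\operatorname{Im}\zeta_j=2\mu^2\bar ww_j.\tag{5}$$

Let $E_i$ and $\psi_i$ be the eigenvalues and normalized eigenvectors of $H_k$, and let $L=L_k$. We make (1) precise by using a window that contains on average a number of levels of order one:
$$I_q=\mathbb E\sum_{|E_i-E|\le1/L}\ \sum_x|\psi_i(x)|^{2q}.$$
We denote by $\Delta_q^+$ and $\Delta_q^-$ the upper and lower limits of $-\log(L^{q-1}I_q)/\log L$ as $k\to\infty$ at fixed $p$. Finally, put
$$M_q(\gamma)=\varphi_q(\gamma)\cosh\gamma-\varphi_q'(\gamma)\sinh\gamma,\qquad\varphi_q(\gamma)=\sqrt{2\gamma/\pi}\,K_{q-1/2}(\gamma),\tag{6}$$
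where $K_\nu$ is the modified Bessel function.

**Theorem 1.** *In both cases (G) and (C), for every $q>0$,*
$$\Delta_q^\pm\,\log p=-\log\Big(\frac1p\sum_{j=1}^pM_q(\gamma_j)\Big)+o(1)\qquad(p\to\infty),$$
*uniformly over the weights in $[w_-,w_+]$.*

**Theorem 2.** *Let $\Delta:\mathbb R\to\mathbb R$ be concave, with $\Delta(q)=\Delta(1-q)$ and $\Delta(1)=0$. There is a sequence of ensembles of type (G), each with its own $p$ and weights, and a sequence of positive numbers $t_s\to0$, such that $\Delta_q^\pm/t_s\to\Delta(q)$ for every $q>0$.*

The function (6) enters as follows. Let $\{x_i\}$ be the sine process of unit density, and let $e_i$ be independent exponential variables of mean one. Define
$$\varrho_\gamma=\frac1\pi\sum_i\frac{e_i\,h}{x_i^2+h^2},\qquad h=\frac{\gamma}{2\pi}.\tag{7}$$
Then $M_q(\gamma)=\mathbb E\varrho_\gamma^q$, as we check in Section 6. We shall show that, for large $p$, each level of the hierarchy multiplies the local density of states by a factor with the law (7).

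Throughout, $p$ is large. Constants may depend on $E$, $w_\pm$ and the order of a moment, but not on $p$ or $k$ unless indicated.

## 3. Estimates for a single block

For a site $x$ and $\operatorname{Im}\zeta>0$, define
$$f_k(\zeta)=L_k^{-1}\operatorname{tr}(H_k-E-\zeta/L_k)^{-1},\qquad Y_k(\zeta)=\operatorname{Im}(H_k-E-\zeta/L_k)^{-1}_{xx},$$
$$U_k=\int_1^\infty\operatorname{Im}f_k(ih)\,h^{-9/8}\,dh,\qquad v_k=1+|f_k(i)|+U_k^2.$$
An analytic map $f$ of the upper half-plane to itself satisfies $|f'(\zeta)|\le\operatorname{Im}f(\zeta)/\operatorname{Im}\zeta$. We refer to this bound and its integrated forms as Harnack's inequality. It gives $\operatorname{Im}f_k(i)\le CU_k$ and
$$|f_k(ih)-f_k(i)|\le h^{1/8}U_k\qquad(h\ge1).\tag{8}$$

We measure energies in units of $1/L_k$, writing
$$\mathsf H=L_k(H_k-E)=A+\sqrt p\,W^{1/2}XW^{1/2},\qquad A=\bigoplus_jL_k\big(H_{k-1}^{(j)}-E\big).$$
Then
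$$\operatorname{tr}(\mathsf H-z)^{-1}=f_k(z),\qquad\operatorname{tr}(A-z)^{-1}=\frac1p\sum_jf^{(j)}_{k-1}(z/p).$$
The $(x,x)$ entries of these two resolvents have imaginary parts $Y_k(z)/L_k$ and $Y_{k-1}(z/p)/L_k$.

The Gaussian term will be switched on continuously, as in [9]. Let $\Xi_s$, $0\le s\le1$, be a complex Hermitian matrix with independent Brownian entries of variance $sS_{xy}$, where
$$S_{xy}=pW_{xx}W_{yy}-\theta,\qquad0\le\theta\le pw_-^2/2.$$

**Lemma 1.** *Let $Z_s$ be a smooth diagonal matrix, non-random given $A$, with $\operatorname{Im}Z_s\ge h_s>0$. Put $G=(A+\Xi_s-Z_s)^{-1}$ and $\Sigma=pW\operatorname{tr}(WG)-\theta\operatorname{tr}G$. For any matrix $P\ge0$, $P\ne0$, the trace $g=\operatorname{tr}PG$ satisfies*
$$dg=\operatorname{Im}g\,(b\,ds+d\mathcal M),\qquad|b|\le\frac{\|\Sigma+\dot Z_s\|}{h_s},\qquad d\langle\mathcal M,\bar{\mathcal M}\rangle\le\frac{Cp}{h_s^2}\,ds,$$
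*where $\mathcal M$ is a continuous martingale.*

*Proof.* Itô's formula gives $dG=-G\,d\Xi\,G+G(\Sigma+\dot Z)G\,ds$. Since $\operatorname{Im}G=G(\operatorname{Im}Z)G^*=G^*(\operatorname{Im}Z)G$, both $\operatorname{tr}PGG^*$ and $\operatorname{tr}PG^*G$ are at most $\operatorname{Im}g/h_s$. The Cauchy–Schwarz inequality then bounds the drift, and also gives $\|GPG\|_{\rm HS}\le\operatorname{Im}g/h_s$. ∎

**Lemma 2.** *(i) For the nested blocks containing a given site, $\mathbb E\exp(U_0+\dots+U_k)\le C^{k+1}$. Also $\mathbb Ee^{U_k}\le C$.*

*(ii) For $k\ge1$ and $\zeta$ in a compact subset of the upper half-plane,*
$$\mathbb E|f_k(\zeta)|^r\le C_r,\qquad|\mathbb Ef_k(\zeta)-m|\le Cp^{-1/4}.$$
*In particular, all moments of $v_k$ are bounded.*

*Proof.* (i) We adapt the spectral averaging argument of [16]. Write $U_k=L_k^{-1}\sum_yg_y$, where $g_y\ge0$ comes from the $(y,y)$ entry of the resolvent. The average of $g_y$ over $V_y$ alone is at most $C$, because $V_y$ has a bounded density.

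Changing $V_y$ is a rank-one perturbation. It changes $f_j(ih)$ by at most $1/h$, and hence $U_j$ by at most $1$. It has no effect on $U_j$ unless the $j$-th block contains $y$. A fraction at most $p^{-i}$ of the sites lies in exactly $i+1$ of the nested blocks. Therefore $Q(s)=\mathbb E\exp(U_0+\dots+U_{k-1}+sU_k)$ satisfies
$$Q'(s)\le C\sum_{i\ge0}e^{i+1}p^{-i}\,Q(s)\le C'Q(s)\qquad(0\le s\le1).$$
Induction on $k$ gives the first claim. Keeping only $U_k$ in the exponent gives the second.

The same argument bounds all moments of $\operatorname{Im}f_k(\zeta)$ for $\operatorname{Im}\zeta\ge1$. Integrating Harnack's inequality down from height $L_k$, we also get $\|f_k(\zeta)\|_r\le C_r\log L_k$. These bounds hold for traces weighted by $W$ as well, and when the last term of (4) is multiplied by a constant.

(ii) For even $r$ and complex $u$ we have Riesz's inequality $(\operatorname{Re}u)^r\le2\operatorname{Re}u^r+C_r(\operatorname{Im}u)^r$. The moment bound therefore follows once
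$$\epsilon_k(\zeta)=\max_{1\le j\le r}|\mathbb E(f_k(\zeta)-m)^j|$$
is bounded.

In case (C), the average over the diagonal replaces each $V_y$ by $-i$, after which the resolvent has norm at most $1$. So $\epsilon_k$ is bounded. The terms of (4) from levels $2,\dots,k$ have normalized Hilbert–Schmidt norm $O(p^{-1/2})$ in mean square. The resolvent identity then gives $\mathbb Ef_k(\zeta)=m+O(p^{-1/2})$.

In case (G), write $L=L_k\ge p^4$. Gaussian integration by parts gives
$$\partial_\zeta\mathbb E(f_k-m)^j=-L^{-1}\mathbb E\Big[(f_k-m)^j\sum_yV_y\Big]=O(L^{-1/2}\log^jL).$$
So we may move $\zeta$ to $iL^{1/3}$ at a cost $O(L^{-1/6}\log^rL)$. At that point, Lemma 1 shows that removing the last term of (4) changes $f_k$ by $O(pL^{-1/3}\log L)=O(L^{-1/12}\log L)$ in every moment norm.

What remains is an average of $p$ independent copies of $f_{k-1}(iL^{1/3}/p)$. Its moments about $m$ are averages of products of the moments of one copy. Moving the argument back to $i$, we obtain
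$$\epsilon_k(\zeta)\le\epsilon_{k-1}(i)+CL_k^{-1/13},$$
as long as the right-hand side is less than $1$. The function $\mathbb E(V-z)^{-1}$ has bounded derivatives of all orders in the upper half-plane, so $\epsilon_0(i)=O(1/L_0)$. Summation gives $\epsilon_k(\zeta)\le Cp^{-4/13}$. ∎

## 4. Adding one level of the hierarchy

Fix $k\ge2$ and a site $x$. Relabel the blocks in (4) so that $x$ lies in the first, which we call the *inner block*. The quantities $Y_{k-1}$ and $v_{k-1}$ refer to it. **In this section all probabilities are conditional on the inner block.** We call a block *regular* if $v\le p^{1/2}$.

We use the scales
$$\delta=p^{-\varepsilon},\qquad R=\delta p,\qquad\tau=\delta^2p,\qquad\eta=\delta^3p,$$
where $\varepsilon\le1/20$ is a constant fixed in Lemma 4. Splitting off a GUE component, we write $\mathsf H=\mathsf H_\tau$, with $\mathsf H_t=\mathsf H_0+B_t$. Here $B_t$ is an independent Hermitian Brownian motion with $\mathbb E|B_{xy}(t)|^2=t$. Thus $\mathsf H_t-A$ has the law of $\Xi_1$ with $\theta=\tau-t$. Let $G_t(z)=(\mathsf H_t-z)^{-1}$.

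### 4.1. An arbitrary inner block

Let $\bar v=p^{-1}\sum_jv^{(j)}_{k-1}=v_{k-1}/p+\beta$. The contribution $\beta\ge1/2$ of the other blocks has bounded moments, by Lemma 2.

**Lemma 3.** *For each $t\in[0,\tau]$ there is a random scale $\Lambda=C_12^\ell p\bar v$, where $\ell\ge0$ and $2^\ell$ has bounded moments, with the following property. For $h=\Lambda,2\Lambda,4\Lambda,\dots$, and for $P$ equal to the identity or to the projection on $x$,*
$$\big|\operatorname{tr}PG_t(ih)-\operatorname{tr}P(A-ih)^{-1}\big|\le\tfrac12\operatorname{Im}\operatorname{tr}P(A-ih)^{-1}.$$
*Moreover, $|\operatorname{tr}G_t(i\Lambda)|\le C\Lambda/p$.*

*Proof.* Condition on $A$ and take $h\ge C_1p\bar v$. By (8), the traces of $(A-ih)^{-1}$ and $W(A-ih)^{-1}$ have modulus at most
$$C\big(\bar v+\sqrt{h\bar v/p}\,\big)\le C'C_1^{-1/2}h/p.$$
Apply Lemma 1 with $Z_s=ih$, to the two choices of $P$ and to $P=W$. Stop when one of the three traces has moved by half of its initial imaginary part.

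Before that time $\|\Sigma\|\le h/6$, provided $C_1$ is large. The drift therefore moves each trace by at most a quarter of its initial imaginary part. The martingale supplies another quarter with probability at most $Ce^{-ch^2/p}$. A union bound over $h=C_12^np\bar v$, $n\ge0$, finishes the proof. ∎

Put $\tilde Y_k=v_kY_k(iv_k)$ and $\pi_k=\exp(-p^{-1/8}U_k)$.

**Proposition 1.** *For every inner block and all $q,r\ge0$,*
$$\mathbb E\big[\pi_k\tilde Y_k^qv_k^r\big]\le C_{q,r}\,p^{q+r/4}\,\tilde Y_{k-1}^q\,(1+v_{k-1}/p)^r.\tag{9}$$

*Proof.* Take $t=\tau$ in Lemma 3 and let $\Theta=1+p^{-1/8}U_k$. By (8), $|f_k(i)|\le C\Lambda/p+\Lambda^{1/8}U_k$. Hence
$$v_k\le Cp^{1/4}\Theta^2\,\Lambda/p\le C'p^{1/4}\Theta^2\,2^\ell\beta\,(1+v_{k-1}/p).\tag{10}$$
The function $y_k(h)=hY_k(ih)$ increases, while $y_k(h)/h^2$ decreases. Since $v_k\le C\Theta^2\Lambda$ and $\Lambda/p\le C2^\ell\beta v_{k-1}$, Lemma 3 gives
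$$\tilde Y_k\le C\Theta^4y_k(\Lambda)\le C'\Theta^4p\,y_{k-1}(\Lambda/p)\le C''\Theta^4p\,(2^\ell\beta)^2\,\tilde Y_{k-1}.$$
Every power of $\Theta$ is bounded after multiplication by $\pi_k$, and $2^\ell\beta$ has bounded moments. This proves (9). ∎

### 4.2. The resolvent for a regular inner block

For the rest of Section 4 the inner block is regular. Put
$$a=Y_{k-1}(\zeta_1)/L_k,\qquad\mathcal D=\{z:\ |z|\le3R,\ \operatorname{Im}z\ge\eta\}.$$
An event has *overwhelming probability* if its complement has probability $O(p^{-D})$ for every $D$. A random variable is *tame* if each of its moments is bounded by a power of $p$. It is *negligible* if each moment is $O(p^{-D})$ for every $D$. These bounds are always uniform in $k$, $t$, the weights and the inner block.

The product of a tame and a negligible variable is negligible. So is a tame variable whose first absolute moment is $O(p^{-D})$ for every $D$.

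The ratio $\Lambda/p$ now has bounded moments. By Lemma 3 and Harnack's inequality, the suprema over $\mathcal D$ of $|\operatorname{tr}G_t|$ and of $\operatorname{Im}(G_t)_{xx}/a$ are tame. So are the number of eigenvalues of $\mathsf H_t$ in $[-3R,3R]$ and the sum of $|\psi_i(x)|^2/a$ over them.

**Lemma 4.** *If $\varepsilon$ is small enough, then for each $t\in[0,\tau]$, with overwhelming probability,*
$$|\operatorname{tr}G_t(z)-m|\le C\delta,\qquad|\operatorname{Im}G_t(z)_{xx}/a-1|\le C\delta\qquad\text{for all }z\in\mathcal D.$$

*Proof.* Fix $z\in\mathcal D$ and apply Lemma 1 with
$$Z_s=z+(1-s)\,m\,(p\bar wW-\theta),\qquad h_s=c\,(\eta+(1-s)p).$$
Let $d_s=|\operatorname{tr}G-m|+|\operatorname{tr}WG-m\bar w|$. Then $\|\Sigma+\dot Z_s\|\le Cpd_s$.

At $s=0$ the $j$-th block is evaluated at the point $\zeta_j+O(\delta)$. The inner block contributes $O(v_{k-1}/p)=O(p^{-1/2})$ to the traces. The other blocks are independent. Lemma 2(ii) and the Marcinkiewicz–Zygmund inequality therefore give $d_0\le Cp^{-1/4}$ with overwhelming probability.

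Stop the flow if $d_s$ reaches $1$. The martingale parts have quadratic variation $O(1/\eta)$, so they stay below $p^{-1/4}$ with overwhelming probability. Gronwall's inequality gives
$$d_s\le Cp^{-1/4}\exp\Big(C\int_0^1\frac{p\,ds}{h_s}\Big)\le Cp^{-1/4}\delta^{-C_0},$$
with $C_0$ independent of $\varepsilon$. Choose $(C_0+2)\varepsilon\le1/4$. Then $d_s\le C\delta^2$, and the flow is not stopped.

Lemma 1 now shows that $\log\operatorname{Im}G_{xx}$ changes by $O(\delta^2\log p+p^{-1/4})$ along the flow. The initial value of $\operatorname{Im}G_{xx}$ is $a(1+O(\delta))$. This proves both bounds at $z$. A union bound over a net of unit spacing, together with Harnack's inequality, extends them to $\mathcal D$. ∎

### 4.3. Energy levels

**Lemma 5.** *Suppose that $\mathsf H_0$ satisfies the first bound of Lemma 4. Given $\mathsf H_0$, the eigenvalues of $\mathsf H$ form a determinantal process with kernel*
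$$\mathsf K(y,y')=e^{(y-y')\operatorname{Re}m}\,\frac{\sin\mu(y-y')}{\pi(y-y')}+O(\delta),$$
*uniformly for $|y|\le R$ and bounded $y-y'$.*

*Proof.* Let $a_j$ be the eigenvalues of $\mathsf H_0$. Equation (2.18) of [14] states that the process is determinantal, with
$$\mathsf K(y,y')=\frac1{(2\pi i)^2\tau}\oint dz\int dz'\,\frac{e^{[(z'-y')^2-(z-y)^2]/2\tau}}{z'-z}\prod_j\frac{z'-a_j}{z-a_j}.$$
The $z$-contour encircles the $a_j$, and $z'$ runs upwards on a vertical line to its right. We deform the contours so that they cross at the saddle points, as in [17].

Put $\mathsf s(z)=\operatorname{tr}G_0(z)$ and
$$\Phi(z)=\frac{(z-y)^2}{2\tau}+\sum_j\log(z-a_j),\qquad\Phi'(z)=\frac{z-y}{\tau}-\mathsf s(z).$$
By Rouché's theorem, $\Phi$ has a critical point $\omega=y+\tau(m+O(\delta))$. Move the vertical line through $\omega$ and $\bar\omega$. Open the $z$-contour into the two rays from $\omega$ at angles $\pi/8$ and $7\pi/8$, together with their complex conjugates. The pole at $z'=z$ contributes
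$$\frac1{2\pi i\tau}\int_{\bar\omega}^{\omega}e^{[(z-y')^2-(z-y)^2]/2\tau}\,dz,$$
which equals the stated main term up to $O(\delta)$.

It remains to bound the double integral. For $|z|\le2R$ and $\operatorname{Im}z\ge\mu\tau/4$, Cauchy's estimate gives $|\mathsf s'(z)|\le C\delta/\tau$. On the rest of the upper rays $\operatorname{Im}z\ge c|z|$, so
$$|\mathsf s'(z)|\le\sum_j|a_j-z|^{-2}\le C\operatorname{Im}\mathsf s(iR)/R\le C'\delta/\tau.$$
Thus $\Phi''=(1+O(\delta))/\tau$ on these rays, and there $\operatorname{Re}[\Phi(z)-\Phi(\omega)]\ge c|z-\omega|^2/\tau$.

On the vertical line write $z'=\operatorname{Re}\omega+ih$ and $h_0=\operatorname{Im}\omega$. Then
$$\partial_h\operatorname{Re}\Phi=h\Big(\sum_j|a_j-z'|^{-2}-\frac1\tau\Big).$$
The bracket decreases in $h>0$, vanishes at $h_0$, and is below $-1/(3\tau)$ for $h\ge2h_0$. Also $\Phi''=(1+O(\delta))/\tau$ for $h_0/2\le h\le2h_0$. Hence $\operatorname{Re}[\Phi(z')-\Phi(\omega)]\le-c(|h|-h_0)^2/\tau$ on the whole line.

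Apart from $e^{\Phi(z')-\Phi(z)}/(z'-z)$, the integrand has bounded modulus. The singularity is integrable because the contours cross transversally. The double integral therefore contributes $O(\tau^{-1/2})=O(\delta)$. ∎

### 4.4. Wave-function amplitudes

Let $\lambda_i(t)$ and $\psi_i(t)$ be the eigenvalues and eigenvectors of $\mathsf H_t$, and put $u_i=\mu|\psi_i(x)|^2/a$. A *configuration* $\xi$ places $\xi_i\ge0$ particles on the level $i$. Define
$$Q_\xi=\prod_i\frac{u_i^{\xi_i}}{\xi_i!},\qquad F_t(\xi)=\mathbb E\big[Q_\xi\,\big|\,\mathsf H_0,\ \lambda(s),\ s\le t\big].$$
Theorem 3.1(ii) of [15] states, in our normalization, that
$$\partial_tF(\xi)=\sum_{i\ne j}\frac{\xi_i(1+\xi_j)}{(\lambda_i-\lambda_j)^2}\big[F(\xi^{ij})-F(\xi)\big],\tag{11}$$
where $\xi^{ij}$ is $\xi$ with one particle moved from $i$ to $j$. The rates are symmetric with respect to counting measure on configurations. The eigenvalues obey $d\lambda_i=dB_i+\sum_{j\ne i}dt/(\lambda_i-\lambda_j)$, with independent standard Brownian motions $B_i$.

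**Lemma 6.** *For each $n$ there is a constant $C_n$ such that*
$$\sum_\xi\big(|F_\tau(\xi)-1|-C_n\delta\big)_+$$
*is negligible, where the sum is over $n$-particle configurations on the levels in $[-R,R]$.*

*Proof.* We use the separation of short and long jumps from [15], and the cancellation behind its finite-speed estimate. Set $t_n=(1-2^{-n})\tau$ and $R_n=(1+2^{-n})R$. We prove by induction on $n$ that the claim holds at each time $t\in[t_n,\tau]$, for the levels in $[-R_n,R_n]$. For $n=0$ it is trivial.

Write $y^{-2}=\kappa(y)+\sigma(y)$, where $\kappa(y)=(y^2+\eta^2)^{-1}$ for $|y|\le\tau$ and $\kappa(y)=y^{-2}$ otherwise. Then $\kappa(y)=(1+O(\delta^2))(y^2+\eta^2)^{-1}$, while $\sigma\ge0$ is supported in $|y|\le\tau$. The generator in (11) splits accordingly as $\mathcal L+\mathcal S$. We abbreviate $\kappa_{ij}=\kappa(\lambda_i-\lambda_j)$ and $\sigma_{ij}=\sigma(\lambda_i-\lambda_j)$.

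*Long jumps.* Let $\xi^i$ be $\xi$ with one particle removed from $i$. Since $(1+\xi^i_j)\,Q_{\xi^{ij}}=u_jQ_{\xi^i}$, we have the identity
$$\mathcal LF(\xi)=\sum_i\xi_i\Big\{\mathbb E\Big[Q_{\xi^i}\sum_j\kappa_{ij}u_j\,\Big|\,\mathsf H_0,\lambda\Big]-F(\xi)\sum_j\kappa_{ij}(1+\xi^i_j)\Big\}.$$
The terms with $j=i$ cancel and have been included.

Take $t\ge t_{n-1}$ and $\xi$ in $[-R_{n-1},R_{n-1}]$. By Lemma 4 at $z=\lambda_i+i\eta$, both sums over $j$ equal $(\mu+O(\delta))/\eta$, up to negligible errors. The induction hypothesis for $F(\xi^i)$ then gives
$$\mathcal LF=\frac{n\mu}\eta\big[1-F+O(\delta)(1+F)\big]+\text{negligible},$$
with an error that is uniform in $\xi$. Put $\phi=(|F-1|-C_n\delta)_+$, with $C_n$ large. This is a convex function of $F$, so for these $\xi$ and almost every $t\ge t_{n-1}$,
$$\partial_t\phi\le\mathcal S\phi-\frac{n\mu}{2\eta}\,\phi+\text{negligible}.\tag{12}$$

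*Short jumps.* Choose a smooth function $0\le g\le1$, equal to $1$ on $[-R_n,R_n]$ and supported in $[-R_{n-1},R_{n-1}]$. Let it decay exponentially on the scale $\tau$, and cut it off where its size is $e^{-cR/\tau}=e^{-cp^\varepsilon}$. Then
$$\sup_{|y'-y|\le\tau}\big(g+\tau|g'|+\tau^2|g''|\big)(y')\le Cg(y)+O(e^{-cp^\varepsilon}).$$
Let $g_i=g(\lambda_i)$ and $\chi(\xi)=\prod_ig_i^{\xi_i}$. We claim that
$$(\text{Itô drift of }\chi)+\mathcal S\chi\le C\chi/\tau+\text{negligible}.\tag{13}$$
The left-hand side vanishes unless all particles are within distance $\tau$ of the support of $g$, so Lemma 4 applies at each of them.

The part of $\mathcal S\chi$ with rates $\xi_i\xi_j\sigma_{ij}$ symmetrizes to
$$\sum_{i<j}\xi_i\xi_j\sigma_{ij}(g_i-g_j)^2\,\chi\big((\xi^i)^j\big).$$
This sum and the second-order Itô terms are $O(\chi/\tau^2)$, up to negligible errors. The remaining terms are $\sum_i\xi_i\chi(\xi^i)D_i$, where
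$$D_i=\sum_{j\ne i}\Big[\frac{g'(\lambda_i)}{\lambda_i-\lambda_j}+\sigma_{ij}(g_j-g_i)\Big].$$
Expand $g_j-g_i$ to second order. The singular terms cancel, and the coefficient of $g'(\lambda_i)$ is
$$\sum_j(\lambda_i-\lambda_j)\kappa_{ij}=O\big(|\operatorname{tr}G_t(\lambda_i+i\eta)|\big).$$
The Taylor remainder is controlled by $\sum_{j\ne i}\sigma_{ij}(\lambda_i-\lambda_j)^2\le\eta\operatorname{Im}\operatorname{tr}G_t(\lambda_i+i\eta)$. By Lemma 4, $|D_i|\le Cg_i/\tau$ up to a negligible error. This proves (13).

*Decay.* Let $\mathcal E(t)=\mathbb E\sum_\xi\chi(\xi)\phi(\xi)$. The number of contributing configurations and the corresponding values of $\phi$ are tame. Since $\mathcal S$ is symmetric, (12) and (13) give
$$\mathcal E'\le-\Big(\frac{n\mu}{2\eta}-\frac C\tau\Big)\mathcal E+O(p^{-D})$$
for every $D$. The value $\mathcal E(t_{n-1})$ is bounded by a power of $p$, and $(t_n-t_{n-1})/\eta=2^{-n}p^\varepsilon$. Hence $\mathcal E(t)=O(p^{-D})$ for all $t\ge t_n$ and every $D$. This completes the induction. ∎

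### 4.5. The local density of states

**Proposition 2.** *The following hold as $p\to\infty$, uniformly over $k\ge2$, the weights, regular inner blocks, and $\zeta$ in compact subsets of the upper half-plane.*

*(a) The ratio $Y_k(\zeta)/Y_{k-1}(\zeta_1)$ has bounded moments. Its $q$-th moment is $M_q(2\mu\operatorname{Im}\zeta)+o(1)$.*

*(b) The new block $H_k$ is regular with probability $1-o(1)$.*

*(c) $\displaystyle\mathbb E\sum_{|\lambda_i|\le1}|\psi_i(x)|^{2q}\ge c\,a^q$.*

*Proof.* (a) The ratio equals $\mu^{-1}\sum_iu_i\operatorname{Im}(\lambda_i-\zeta)^{-1}$. The levels with $|\lambda_i|>R$ contribute at most $C\operatorname{Im}G_\tau(iR)_{xx}/(aR)$. This is $O(1/R)$ in every moment norm.

By Lemmas 4 and 5, the number $n_J$ of levels in a unit interval $J\subset[-R,R]$ has bounded moments. By Lemma 6,
$$\mathbb E\Big(\sum_{\lambda_i\in J}u_i\Big)^n=n!\,\mathbb E\sum_{\xi\text{ in }J}F_\tau(\xi)\le C\,\mathbb E(n_J+n)^n+o(1)\le C'.$$
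Minkowski's inequality now bounds all moments of the ratio. It also shows that the levels with $T<|\lambda_i|\le R$ contribute $O(1/T)$.

To prove a uniform limit, it suffices to consider sequences along which $m$ and $\zeta$ converge. By Lemma 5 the levels converge to the sine process of density $\mu/\pi$. By Lemma 6, the conditional joint moments of the $u_i$ in any bounded interval converge in probability to those of independent exponential variables. These moments determine the law. Rescaling to unit density, we see that the ratio converges in law to $\varrho_\gamma$ with $\gamma=2\mu\operatorname{Im}\zeta$. The moment bounds give convergence of the $q$-th moment.

(c) The same convergence applies to $\sum_{|\lambda_i|\le1}u_i^q$, whose limit is not identically zero. The claim follows from Fatou's lemma.

(b) We first show that $U_k$ is bounded in probability, by splitting its defining integral into three parts.

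* For $1\le h\le R$, the bounds on $n_J$ and on $\operatorname{Im}f_k(iR)$ give $\mathbb E\operatorname{Im}f_k(ih)\le C$.
* For $R\le h\le\Lambda$, Harnack's inequality and Lemma 3 give $\operatorname{Im}f_k(ih)\le C\Lambda^2/(pR)$. This range contributes at most $C(\Lambda/p)^2\delta^{-1}R^{-1/8}$, which tends to zero in probability.
* For $h\ge\Lambda$, the same two facts bound the contribution by $Cp^{-9/8}\sum_jU^{(j)}_{k-1}\le Cp^{-1/8}\bar v$.

By (10), $p^{-1/4}v_k$ is then bounded in probability as well. ∎

## 5. Iteration over the hierarchy

We now prove Theorem 1. Fix a site $x$ of $H_k$ and consider the nested blocks containing it. Let $x_j\in\{1,\dots,p\}$ be the position of the $(j-1)$-th block within the $j$-th, and set $x_{k+1}=1$. Abbreviate
$$Y_j=Y_j(\zeta_{x_{j+1}}),\qquad M_j=M_q(\gamma_{x_{j+1}}),\qquad\bar M=\frac1p\sum_{i=1}^pM_q(\gamma_i).$$
The $M_j$ are bounded above and away from zero. Let $\mathbb E_{j-1}$ denote expectation conditional on the $(j-1)$-th block. The errors $o(1)$ below refer to $p\to\infty$ and are uniform in $j$, $k$ and $x$.

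*Lower bound.* If the $(j-1)$-th block is regular, Proposition 2(a,b) gives
$$\mathbb E_{j-1}\big[Y_j^q\,\mathbf 1\{v_j\le p^{1/2}\}\big]\ge(M_j-o(1))\,Y_{j-1}^q.$$
The block of level one is regular with positive probability, by Lemma 2. Iterate the inequality and use Proposition 2(c) at the last level. The sum over $x$ factorizes over the digits $x_j$, and we obtain
$$I_q\ge c_p\,L^{1-q}(\bar M-o(1))^k,\tag{14}$$
with $c_p>0$ independent of $k$.

*Upper bound.* Here the irregular blocks must also be counted. Set $r=6q+6$ and
$$\Psi_j=\begin{cases}Y_j^q,&v_j\le p^{1/2},\\[2pt]\tilde Y_j^q\,(v_j/p^{1/3})^r,&v_j>p^{1/2}.\end{cases}$$
We claim that, for every realization of the $(j-1)$-th block and $j\ge2$,
$$\mathbb E_{j-1}[\pi_j\Psi_j]\le(M_j+o(1))\,\Psi_{j-1}.\tag{15}$$

Suppose first that this block is regular. By Proposition 2(a), regular outcomes contribute at most $(M_j+o(1))Y_{j-1}^q$. For the other outcomes, use $\mathbf 1\{v_j>p^{1/2}\}\le v_j^sp^{-s/2}$ and $\tilde Y_{j-1}\le CpY_{j-1}$. By (9) they contribute at most $Cp^{2q+r/4-s/4}Y_{j-1}^q$. This is $o(1)Y_{j-1}^q$ when $s$ is large.

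Suppose next that $v_{j-1}>p^{1/2}$. We always have $\Psi_j\le C\tilde Y_j^q\big[1+(v_j/p^{1/3})^r\big]$. Hence (9) gives
$$\frac{\mathbb E_{j-1}[\pi_j\Psi_j]}{\Psi_{j-1}}\le Cp^{q-r/6}+Cp^{q+r/4}\Big(\frac1{v_{j-1}}+\frac1p\Big)^r=o(1).$$
This proves (15).

It remains to remove the factors $\pi_j$. Let $\Omega_x$ be the event that $U_0+\dots+U_k\le(q+3)\log L$. By Lemma 2(i), its complement has probability at most $CL^{-q-2}$. These complements, summed over $x$, contribute at most $CL^{-q}$ to $I_q$.

On $\Omega_x$, the window in the definition of $I_q$ contains at most $CU_k\le C'\log L$ levels. Each of them satisfies $|\psi_i(x)|^{2q}\le(2Y_k(i)/L)^q\le CL^{-q}\Psi_k$. On the same event,
$$1\le L^{(q+3)p^{-1/8}}\prod_{j=2}^k\pi_j.$$
The variable $\Psi_1$ is bounded by a constant depending on $p$. Iterating (15) and summing over $x$, we find
$$I_q\le C_p\,(\log L)\,L^{1-q+(q+3)p^{-1/8}}(\bar M+o(1))^k+CL^{-q}.\tag{16}$$
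Since $p^{-1/8}\log p\to0$ and $\bar M>1/p$, the bounds (14) and (16) prove Theorem 1. ∎

## 6. Non-parabolic spectrum of the uniform model

We first verify that the moments of (7) are given by (6). Put $h=\gamma/2\pi$ and $b^2=h^2+sh/\pi$. Averaging over the $e_i$, we get
$$\mathbb Ee^{-s\varrho_\gamma}=\mathbb E\prod_i\Big(1-\frac{b^2-h^2}{x_i^2+b^2}\Big).$$
This is a Fredholm determinant of the sine kernel. After a Fourier transform it becomes $\det[1-(b^2-h^2)\mathcal G]$, where $\mathcal G$ has kernel $e^{-b|y-y'|}/2b$ on $[-\pi,\pi]$.

The operator $\mathcal G$ inverts $-\partial^2+b^2$ with the boundary conditions $u'(\pm\pi)=\mp bu(\pm\pi)$. The determinant is therefore $D(h)/D(b)$, where
$$D(h)=2b\cosh2\pi h+(h+b^2/h)\sinh2\pi h$$
is the characteristic function of this boundary problem. With $\Gamma=\sqrt{\gamma^2+2\gamma s}$, this gives
$$\mathbb Ee^{-s\varrho_\gamma}=e^{-\Gamma}\Big[\cosh\gamma+\frac12\Big(\frac\Gamma\gamma+\frac\gamma\Gamma\Big)\sinh\gamma\Big].$$
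This is the Laplace transform of the density found in [7],
$$\sqrt{\frac\gamma{8\pi}}\,\varrho^{-3/2}e^{-\gamma(\varrho+1/\varrho)/2}\Big[2\cosh\gamma+\Big(\varrho+\frac1\varrho-\frac1\gamma\Big)\sinh\gamma\Big].$$
Integration against $\varrho^q$ yields (6). In particular, $M_q=M_{1-q}$ and $M_1=1$.

For the uniform model (G), the parameter $\gamma=2\mu^2w^2$ does not depend on $p$, and Theorem 1 is the formula (3). For example,
$$\lim_{p\to\infty}\Delta_2^\pm\log p=-\log\Big(1+\frac1\gamma+\frac{1-e^{-2\gamma}}{2\gamma^2}\Big).$$

The dependence on $q$ is clearest in another representation. The function $\varphi_q$ solves
$$\varphi''=\big[1+q(q-1)r^{-2}\big]\varphi,\qquad\varphi(r)\sim e^{-r}\quad(r\to\infty).$$
Thus (6) is the Jost function, at energy $-1$, of the potential $q(q-1)r^{-2}\mathbf 1\{r>\gamma\}$ on the half-line. The Jost–Pais theorem [18] identifies the Jost function of an integrable potential with its Dirichlet perturbation determinant. Hence
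$$M_q(\gamma)=\det\big[1+q(q-1)\mathcal K_\gamma\big],\qquad\mathcal K_\gamma(r,r')=\frac{e^{-|r-r'|}-e^{-r-r'}}{2rr'}\quad\text{on }L^2(\gamma,\infty).\tag{17}$$

The operator $\mathcal K_\gamma$ is positive and of trace class, and $\|\mathcal K_\gamma\|\le4$ by Hardy's inequality. So all complex zeros of $M_q$ lie on the symmetry axis $\operatorname{Re}q=1/2$. Moreover, $\log M_q$ is a strictly concave function of $q(q-1)$. A parabolic spectrum has $\Delta_3/\Delta_2=3$, whereas here
$$\lim_{p\to\infty}\Delta^\pm_3/\Delta^\pm_2<3\qquad\text{for every }\gamma>0,$$
although both exponents tend to zero.

At large $\gamma$ we have
$$\operatorname{tr}\mathcal K_\gamma=\frac1{2\gamma}+O(e^{-2\gamma}),\qquad\operatorname{tr}\mathcal K_\gamma^2=\frac1{12\gamma^3}+O(\gamma^{-4}),\qquad\|\mathcal K_\gamma\|\le\gamma^{-2}.$$
Therefore
$$\lim_{p\to\infty}\Delta^\pm_q\log p=\frac{q(1-q)}{2\gamma}+\frac{q^2(1-q)^2}{24\gamma^3}+O(\gamma^{-4}).\tag{18}$$
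With $t=1/(\gamma\log p)$, this has the form (2). There is no second-order term, and the first non-parabolic coefficient is $y=(\log p)^2/24$. The expansion parameter is thus $t\log p$. When it is held fixed and $t\to0$, the higher corrections are of the same order as the parabola.

At small $\gamma$, the standard asymptotics of $K_\nu$ give $M_q(\gamma)\sim\big(\tfrac12+|q-\tfrac12|\big)\varphi_q(\gamma)$, and hence
$$\lim_{\gamma\to0}\frac{\log M_q(\gamma)}{\log(1/\gamma)}=\Big|q-\frac12\Big|-\frac12.\tag{19}$$
The shape of the uniform spectrum therefore passes from a parabola at $\gamma=\infty$ to a piecewise linear function at $\gamma=0$.

## 7. Spectra of arbitrary shape

We prove Theorem 2. The function $-\Delta(\frac12+z)$ is even and convex, and it vanishes at $z=\frac12$. On $z\ge0$ it is the supremum of its supporting lines, which we write as $\alpha(z-\frac12)-\iota$. Evenness allows us to take $\alpha\ge0$. The value at $z=\frac12$ shows that $\iota\ge0$, and a supporting line at that point has $\iota=0$.

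Fix a finite set of positive values of $q$ and a tolerance. Choose finitely many supporting lines $(\alpha_i,\iota_i)$, one of them with $\iota_i=0$, so that on this set
$$-\Delta(q)=\max_i\Big[\alpha_i\Big(\Big|q-\frac12\Big|-\frac12\Big)-\iota_i\Big].$$
For $T>0$, let $\nu_T$ be the probability measure that gives the point $\gamma=e^{-\alpha_iT}$ a mass proportional to $e^{-\iota_iT}$. The normalizing constant lies between $1$ and the number of lines. By (19),
$$\frac1T\log\int M_q\,d\nu_T\longrightarrow-\Delta(q)\qquad(T\to\infty)$$
on the chosen set. Fix $T\ge1$ so large that the error is within the tolerance.

For large $p$, choose $\gamma_1,\dots,\gamma_p$ among the atoms of $\nu_T$, with empirical distribution tending to $\nu_T$. Let $\bar\gamma$ be their mean, and set
$$w_j=\frac{\gamma_j}{\mu\sqrt{2\bar\gamma}}.$$
In case (G), $\mu$ does not depend on the weights, so (5) holds with these $\gamma_j$. The weights stay in a compact subset of $(0,\infty)$ that is independent of $p$.

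By Theorem 1, for large $p$ the quantities $\Delta_q^\pm/(T/\log p)$ are within twice the tolerance of $\Delta(q)$ on the chosen set. We may also take $p$ so large that $T/\log p$ is as small as we wish.

Now let the finite sets exhaust the positive rationals, let the tolerance tend to zero, and put $t_s=T/\log p$ for the $s$-th ensemble. This proves the claim for rational $q$. At every finite size, $-\log I_q$ is concave in $q$. Its values at nearby rational points therefore bound it from both sides, and the convergence extends to all $q>0$. ∎

## Conclusion

In critical ultrametric ensembles of the unitary class with large branching number, the leading order of the multifractality exponents is given by Theorem 1 for all $q>0$. The short-scale structure enters only through $\mu$, as the two cases (G) and (C) illustrate.

The results are consistent with the expansion of [5] at fixed geometry, whose form is recovered in (18). They show that this expansion is not uniform over critical models. Already in the uniform model the leading shape depends continuously on the coupling. With non-uniform weights, concavity, normalization and the symmetry $q\to1-q$ are the only restrictions on it.

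We have bounded the upper and lower exponents, and have not shown that they coincide at finite $p$. Negative moments and the orthogonal class are also not covered. In the orthogonal class the determinantal formula used in Lemma 5 would need a replacement.
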